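# On limiting optimality conditions in control of contact problems with plates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the obstacle problem for a clamped plate in $H^2_0(\Omega)$, where $\Omega\subset\mathbb R^d$, $d=2,3$, and the obstacle is negative on $\partial\Omega$. We compute exactly the normal and the mixed limiting (Mordukhovich) coderivatives of its solution map $H^{-2}(\Omega)\to H^2_0(\Omega)$ at every load. Neither directional differentiability, nor polyhedricity, nor regularity of the contact set is assumed. Both coderivatives are given by pointwise conditions of M-stationarity and by one condition on the product of the two multipliers. This product must be a finite measure in the normal case and a nonpositive measure in the mixed case. Under a calmness condition we deduce limiting optimality conditions for closed, possibly nonconvex, control and state constraints. For loads in $H^{-1}$, more regular data and a compactness property of the state constraints, we add a transmission condition on the contact set.

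**Keywords.** Plate obstacle problem, coderivative, M-stationarity, spectral synthesis, capacity, calmness.

## 1 Introduction

Control of a unilateral contact problem is a *mathematical program with equilibrium constraints* (MPEC) in function spaces. The calculus of [12] expresses optimality conditions for such programs through a coderivative of the solution map. The coderivative consists of weak limits, and the conditions become usable only when these limits are identified.

For strings, pointwise limiting conditions were found in [10]. Outrata, Jarušek and Stará [13] recovered them from fuzzy conditions and showed why their argument stops at membranes: weak convergence in $H^1$ does not imply convergence in capacity. They closed by proposing to work in a state space that is compactly embedded in $C(\overline\Omega)$ and in which contact forces are measures. They expected that directional differentiability of the solution map and surjectivity of the control operator could be lost there.

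The membrane was studied further in [9], [19]. The works closest to ours are due to Harder and Wachsmuth [8], who showed by homogenization that its limiting normal cone is very large, and to Rauls and Wachsmuth [16], who described generalized derivatives by capacitary measures. Both deal with a polyhedric set in a space closed under truncation.

The mechanical model that meets the requirements of [13] is the plate. Its admissible set is not polyhedric in general, and truncation is not available in $H^2$. Sensitivity results and optimality conditions for plates were obtained in [15], [17], [6] under hypotheses of polyhedricity. The abstract theory of [2] replaces these by second-order epi-differentiability. To our knowledge, the limiting coderivatives have not been computed. The difficulty is that the multiplier $\eta$ in the adjoint equation may contain bending moments, i.e., layers of dipoles, on the zero set of the adjoint state $p$. Uniform convergence of adjoint states gives no information about them.

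For $d=2,3$ and an obstacle that is negative on the boundary, we do the following.

(i) We compute both coderivatives at every load in $H^{-2}(\Omega)$ (Theorem 5.2). With $\lambda$ denoting the contact force, the mixed one is characterized by
$$p=0\ \text{on }\operatorname{supp}\lambda,\qquad \operatorname{supp}\eta\subset\{\text{contact set}\}\cap\{p\ge0\},\qquad p\eta\le0 .$$
For the normal one, the last condition is replaced by the requirement that $\eta\le0$ on $\{p>0\}$ and that $p\eta$ be a finite measure.

(ii) Under calmness, we derive limiting optimality conditions for closed control and state constraints and any bounded linear control operator (Theorem 6.1).

(iii) Under the additional regularity and compactness hypotheses of Theorem 6.1, we prove a transmission condition that is not implied by the formulas in (i).

Section 2 fixes the setting, and Section 3 gives the upper estimates. The converse inclusions are the main task. In Section 4 every candidate multiplier is approximated by multipliers of a simple form, with the help of Hedberg's synthesis theorem. In Section 5 these are produced by plates resting on finitely many points. That construction carries the correctors of Cioranescu and Murat [3], and the discretization of measures used in [4], from functions over to their gradients. Section 6 contains the optimality conditions and an example.

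We write $B(s,r)$ for an open ball, $z_Q$ for the mean of $z$ over $Q$, and $\delta_s$ for a Dirac measure. The symbols $\widehat N$ and $N$ denote the Fréchet and the limiting normal cone, and $\widehat\partial$, $\partial$ the corresponding subdifferentials. For a Lipschitz map $S$ between Hilbert spaces,
$$\widehat D^*S(f)(q):=\{p;\ (p,-q)\in\widehat N_{\operatorname{Gr}S}(f,S(f))\}=\widehat\partial\langle q,S(\cdot)\rangle(f).$$
The *normal coderivative* $D_N^*S(f)(q)$ consists of the weak limits of $p_n\in\widehat D^*S(f_n)(q_n)$ with $f_n\to f$ and $q_n\rightharpoonup q$. The *mixed coderivative* $D_M^*S(f)(q)$ is obtained by requiring $q_n\to q$ in norm. See [12].

## 2 Problem formulation and preliminaries

Let $\Omega\subset\mathbb R^d$ be bounded and open, $d\in\{2,3\}$, and let $Y=H^2_0(\Omega)$ with $\|y\|=\|\Delta y\|_{L^2}$. Elements of $Y$ are extended by zero. The embedding $Y\subset C(\overline\Omega)$ is compact. We assume that
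$$\psi\in H^2(\Omega)\cap C(\overline\Omega),\qquad \psi<0\ \text{on }\partial\Omega,\qquad D=\{y\in Y;\ y\ge\psi\},$$
and that $\mathscr A=\Delta^2+\mathscr K:Y\to Y^*$ is elliptic (coercive), with $\mathscr K$ linear and compact. For a *load* $f\in Y^*$ let $S(f)$ be the solution of
$$0\in\mathscr Ay-f+N_D(y).$$
The map $S$ is Lipschitz with modulus $l$, the inverse of the ellipticity constant. We deal with the MPEC
$$\text{minimize }\varphi(x,y)\quad\text{subject to}\quad y=S(Bx+a),\quad x\in\omega,\quad y\in\Xi. \tag{2.1}$$
Here $X$ is a Hilbert space, $B:X\to Y^*$ is bounded and linear, $a\in Y^*$, the sets $\omega\subset X$ and $\Xi\subset Y$ are closed, and $\varphi$ is continuously differentiable.

With $y=S(f)$ we associate the gap, the contact set and the contact force,
$$u=y-\psi,\qquad I=I(y)=\{u=0\},\qquad \lambda=\mathscr Ay-f .$$
The set $I$ is a compact subset of $\Omega$. The pairs $(y,\lambda)$ that occur form the set
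$$G=\{(y,\lambda);\ y\in D,\ \lambda\text{ is a nonnegative measure with }\operatorname{supp}\lambda\subset I(y)\}.$$
With $(p,q)\in Y\times Y^*$ we associate $\eta=\mathscr A^*p-q$. Substituting $f=\mathscr Ay-\lambda$, we see that $p\in\widehat D^*S(f)(q)$ if and only if
$$\langle\eta,y'-y\rangle-\langle\lambda'-\lambda,p\rangle\le o(\|y'-y\|+\|\lambda'-\lambda\|),\qquad (y',\lambda')\in G. \tag{2.2}$$
The product $p\eta$ is the distribution $\vartheta\mapsto\langle\eta,\vartheta p\rangle$ on $\Omega$. The pointwise conditions of M-stationarity read

- **(M1)** $p=0$ on $\operatorname{supp}\lambda$;
- **(M2)** $\operatorname{supp}\eta\subset I\cap\{p\ge0\}$;
- **(M3)** $\eta\le0$ on the open set $\{p>0\}$.

Capacity and "q.e." (quasi everywhere) refer to $H^1$. We use the following facts from [1], [5], [11].

- An $H^1$ function has Lebesgue points q.e., and we identify it with the limit of its means over balls. A sequence converging in $H^1$ has a subsequence converging q.e.
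- A Borel set of positive capacity carries a nonzero nonnegative measure with compact support and finite energy. Such a measure belongs to $H^{-1}$, vanishes on sets of zero capacity and acts by integration.
- Sets of finite Hausdorff measure $\mathcal H^{d-2}$ have zero capacity.

Let $Q$ be a ball or a cube of size $r$, and let $Q^*\supset Q$ be a ball of comparable size. Since $7/4>d/2$, the Sobolev–Poincaré inequality gives
$$|z(s)-z(s_0)-(\nabla z)_Q\cdot(s-s_0)|\le Cr^2\big((|D^2z|^{7/4})_{Q^*}\big)^{4/7},\qquad s,s_0\in Q^*. \tag{2.3}$$

**Theorem 2.1** (Hedberg; [1, Theorem 9.1.3]). *Let $K\subset\mathbb R^d$ be closed and let $z\in H^2(\mathbb R^d)$ satisfy $z=0$ on $K$ and $\nabla z=0$ q.e. on $K$. For each $\varepsilon>0$ and each compact set $K_1$ disjoint from $K$ there is $\chi\in C_c^\infty(\mathbb R^d\setminus K)$ with $0\le\chi\le1$, $\chi=1$ on $K_1$ and $\|z-\chi z\|_{H^2}<\varepsilon$.*

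If $K$ is compact, we may multiply $1-\chi$ by a fixed cut-off function. We then obtain a smooth $\chi'$ with $0\le\chi'\le1$, equal to $1$ near $K$ and supported in a prescribed neighborhood of $K$, such that $\|\chi'z\|_{H^2}$ is as small as we wish.

**Lemma 2.2.** *Each $z\in H^2(\mathbb R^d)$ is differentiable q.e., with derivative $\nabla z$. If $z_1,z_2\in H^2(\mathbb R^d)$ vanish on a closed set $K$, then $\nabla z_1$ and $\nabla z_2$ are linearly dependent q.e. on $K$.*

*Proof.* Outside an $\mathcal H^{d-2}$-null set one has $r^{2-d}\int_{B(s,r)}|D^2z|^2\to0$, see [5, Section 2.4]. If such a point $s$ is a Lebesgue point of $\nabla z$, then (2.3) gives differentiability at $s$.

Let both functions be differentiable at $s\in K$, with independent gradients. The tangent directions of $K$ at $s$ then lie in a subspace of dimension $d-2$. Hence there are $k\in\mathbb N$ and a member $L$ of a fixed countable dense family of such subspaces for which
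$$\operatorname{dist}(s'-s,L)\le|s'-s|/2\qquad\text{for } s'\in K\cap B(s,1/k).$$
Consider a set of diameter less than $1/k$ consisting of points with the same $(L,k)$. On it the projection onto $L$ has a Lipschitz inverse, so its measure $\mathcal H^{d-2}$ is finite. Countably many such sets cover all the points in question. □

## 3 Upper estimates

**Lemma 3.1.** *Let $p_n\rightharpoonup p$ in $Y$ and $q_n\rightharpoonup q$ in $Y^*$. Suppose that each $\eta_n=\mathscr A^*p_n-q_n$ has compact support in $\Omega$ and satisfies $p_n\eta_n\le0$. Then $p\eta$ is a finite measure and*
$$4(p\eta)^+(\Omega)\le\liminf\|q_n-q\|^2. \tag{3.1}$$

*Proof.* Put $e_n=p_n-p$ and write $q_n-q=\Delta^2r_n$ with $r_n\in Y$. Both sequences tend weakly to zero. By the compactness of $\mathscr K$ and of the embedding $Y\subset H^1$,
$$\langle\eta,\vartheta p\rangle=\langle\eta_n,\vartheta p_n\rangle+\int\vartheta\,(\Delta r_n\Delta e_n-|\Delta e_n|^2)+o(1),\qquad\vartheta\in C_c^\infty(\Omega).$$
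The measures $-p_n\eta_n$ have the bounded masses $-\langle\eta_n,p_n\rangle$. Thus $|\langle\eta,\vartheta p\rangle|\le C\|\vartheta\|_\infty$. For $0\le\vartheta\le1$ the first term on the right is nonpositive, and the integral is at most $\|r_n\|^2/4=\|q_n-q\|^2/4$. □

In view of Section 6, we admit two load spaces in the next lemma.

**Lemma 3.2.** *Let $H$ be $Y^*$ or $H^{-1}(\Omega)$. Let $p\in H^*$ be a Fréchet subgradient at $f\in H$ of the function $\langle q,S(\cdot)\rangle$ on $H$. Then $p\in Y$, $\|p\|\le l\|q\|$, and*
$$\langle\eta,z\rangle\le\langle\nu,p\rangle \tag{3.2}$$
*whenever $(z,\nu)\in Y\times Y^*$ is the right derivative at $t=0$ of a curve in $G$ starting at $(y,\lambda)$. Moreover,*
$$p\ge0\text{ on }I,\quad p=0\text{ on }\operatorname{supp}\lambda,\quad\operatorname{supp}\eta\subset I,\quad\eta\le0\text{ off }\operatorname{supp}\lambda,\quad p\eta\le0. \tag{3.3}$$

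*Proof.* For $h\in H$ we have
$$\langle h,p\rangle\le\liminf_{t\downarrow0}t^{-1}\langle q,S(f+th)-S(f)\rangle\le l\|q\|\,\|h\|_{Y^*}.$$
Since $H$ is dense in $Y^*$, it follows that $p\in Y$ with $\|p\|\le l\|q\|$, and that the first inequality holds for all $h\in Y^*$. The choice $h=\mathscr Az-\nu$ gives (3.2).

The first four relations in (3.3) follow from the curves

- $(y,\lambda+t\delta_s)$ with $s\in I$, and $(y,(1-t)\lambda)$;
- $(y\pm t\vartheta,\lambda)$ with $\vartheta$ supported off $I$;
- $(y+t\vartheta,\lambda)$ with $\vartheta\ge0$ supported off $\operatorname{supp}\lambda$.

The last relation is a local version of the inequality for coderivatives of monotone maps in [14]. We prove it by discretization. Let $\Omega_n\subset\Omega$ be finite and $1/n$-dense, and let $S_n$ be the solution map for the constraint $y\ge\psi$ on $\Omega_n$.

We claim that $S_n\to S$ uniformly on bounded sets. There are $y_0\in Y$ and $c>0$ with $y_0\ge\psi+c$. For loads in a bounded set, the functions $y_n=S_n(f')$ are bounded in $Y$ and hence equicontinuous. So $y_n\ge\psi-\varepsilon_n$ with $\varepsilon_n\to0$ uniformly. A convex combination of $y_n$ and $y_0$ then lies in $D$, within $C\varepsilon_n$ of $y_n$. Adding the two variational inequalities gives $\|y_n-S(f')\|^2\le C\varepsilon_n$, as claimed.

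Each $S_n$ is weakly continuous, because its contact force depends continuously on finitely many linear functionals of the load.

Given $\varepsilon>0$, choose $r$ such that
$$\langle q,S(f')-S(f)\rangle-\langle f'-f,p\rangle\ge-\varepsilon r\qquad\text{for }\|f'-f\|_H\le r.$$
Then choose $n$ with $|\langle q,S_n-S\rangle|\le\varepsilon r$ on this ball. The function
$$f'\mapsto\langle q,S_n(f')\rangle-\langle f',p\rangle+\frac{4\varepsilon}r\|f'-f\|_H^2$$
attains its minimum over the ball. Comparison with $f'=f$ shows that the minimizer is an interior point. At that point $\langle q,S_n\rangle$ has a Fréchet subgradient $p_\varepsilon$ with $\|p_\varepsilon-p\|_{H^*}\le8\varepsilon$.

The first part of the proof applies also to $S_n$. Hence $\|p_\varepsilon\|\le l\|q\|$, and $\eta_\varepsilon=\mathscr A^*p_\varepsilon-q$ is a combination of Dirac measures at active nodes. At each such node either $p_\varepsilon=0$, or $p_\varepsilon\ge0$ and the coefficient is nonpositive. Thus $p_\varepsilon\eta_\varepsilon\le0$. As $\varepsilon\to0$ we have $p_\varepsilon\rightharpoonup p$ in $Y$, and Lemma 3.1 with $q_n=q$ gives $p\eta\le0$. □

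**Proposition 3.3.** *Let $f_n\to f$ in $Y^*$, $p_n\rightharpoonup p$ and $q_n\rightharpoonup q$. Suppose that $(p_n,\eta_n)$ satisfies (3.3) at the load $f_n$. Then (M1)–(M3) hold, $p\eta$ is a finite measure, and (3.1) holds.*

*Proof.* We have $\lambda_n\to\lambda$ in $Y^*$, and $y_n\to y$, $p_n\to p$ uniformly. Passing to the limit in $\langle\lambda_n,\vartheta p_n\rangle=0$ gives (M1). For large $n$, a compact subset of $\{u>0\}\cup\{p<0\}$ misses $I(y_n)$, which gives (M2). Likewise a compact subset of $\{p>0\}$ misses $\operatorname{supp}\lambda_n$, which gives (M3). The rest is Lemma 3.1. □

## 4 Elementary multipliers

Fix $(y,\lambda)\in G$ and $p\in Y$, and put
$$Z=I\cap\{p=0\},\qquad P=I\cap\{p>0\}.$$
Let $Z_0$ and $Z_1$ be the sets of points of $Z$ at which the means $(\nabla p)_{B(s,r)}$ converge to zero and to a nonzero vector, respectively. They cover $Z$ up to a set of zero capacity. Since $\nabla p=0$ a.e. on $\{p=0\}$, the set $Z_1$ is Lebesgue null.

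We first show that a function whose gradient on $Z$ is a bounded multiple of $\nabla p$ can be matched by smooth multiples of $p$.

**Lemma 4.1.** *Let $z\in Y$ and $\alpha,\beta\ge0$. Suppose that $\nabla z=\theta\nabla p$ q.e. on $Z$ for some function $\theta$ with $-\alpha\le\theta\le\beta$. Then there are $\theta_n\in C^\infty(\mathbb R^d)$, $\theta_\infty\in C^\infty(\mathbb R^d\setminus Z)$ and $w\in Y$ such that*

(i) *$-\alpha\le\theta_n\le\beta$, and $\theta_n\to\theta_\infty$ pointwise off $Z$;*

(ii) *$\theta_np\rightharpoonup w$ in $Y$, with $w=\theta_\infty p$ off $Z$ and $w=0$ on $Z$;*

(iii) *$\nabla w=\nabla z$ q.e. on $Z$.*

*Proof.* We may assume $Z\ne\emptyset$. For $b=(b_1,b_2)\in\mathbb R^d\times\mathbb R^d$ define
$$\Theta(b)=-\alpha+\min\Big\{\alpha+\beta,\ \frac{|b_2+\alpha b_1|}{|b_1|}\Big\}\quad(b_1\neq0),\qquad\Theta(0,b_2)=0 .$$
Then $-\alpha\le\Theta\le\beta$, and $\Theta(b_1,tb_1)=t$ for $b_1\ne0$ and $t\in[-\alpha,\beta]$. The function $|b_1|\Theta(b)$ is Lipschitz and $\Theta$ is bounded. Therefore
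$$|b_1|\,|\Theta(b)-\Theta(b')|\le C|b-b'|. \tag{4.1}$$
From now on $b=(\nabla p,\nabla z)\in H^1(\mathbb R^d)$.

We stop the Whitney decomposition [18, Chapter VI] at the scale $2^{-n}$. Let $\mathscr W_n$ consist of the maximal dyadic cubes $Q$ whose side $\ell_Q$ either equals $2^{-n}$, or exceeds $2^{-n}$ while $\operatorname{dist}(Q,Z)\ge\operatorname{diam}Q$. These cubes tile $\mathbb R^d$ and satisfy $\operatorname{dist}(Q,Z)\le4\operatorname{diam}Q$. Touching cubes have comparable sides. Let $\pi_Q$ be the usual partition of unity, with $\operatorname{supp}\pi_Q\subset\frac98Q$ and $|D^k\pi_Q|\le C_k\ell_Q^{-k}$. Put
$$\theta_n=\sum_{Q\in\mathscr W_n}\Theta(b_Q)\pi_Q .$$
On each compact set disjoint from $Z$, $\theta_n$ does not depend on $n$ once $n$ is large. This gives (i).

Let $\mathcal M$ be the Hardy–Littlewood maximal operator and $g=(\mathcal M|\nabla b|^{7/4})^{4/7}$. Then $g\in L^2(\mathbb R^d)$. Fix $Q\in\mathscr W_n$ and write $\ell=\ell_Q$, $a_Q=(\nabla p)_Q$. Let $\kappa_Q$ be the maximum of $|\Theta(b_Q)-\Theta(b_{Q'})|$ over the cubes $Q'$ touching $Q$. By (4.1) and the Poincaré inequality,
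$$\kappa_Q\le\alpha+\beta,\qquad\kappa_Q|a_Q|\le C\ell\inf_Qg .$$
A ball $Q^*\supset Q$ of size comparable to $\ell$ contains a zero of $p$. So (2.3) and the Poincaré inequality give
$$\sup_Q|p|\le C\ell|a_Q|+C\ell^2\inf_Qg,\qquad\|\nabla p-a_Q\|_{L^2(Q)}\le C\ell\|g\|_{L^2(Q)}.$$
On $Q$ we have
$$|D^2(\theta_np)|\le C|D^2p|+C\kappa_Q(\ell^{-1}|\nabla p|+\ell^{-2}|p|).$$
Hence $\|D^2(\theta_np)\|_{L^2(Q)}\le C\|g\|_{L^2(Q)}$. Summing the squares shows that $\theta_np$ is bounded in $Y$. Together with pointwise convergence, this gives (ii).

Q.e. on $Z$ we have $\nabla(\theta_np)=\theta_n\nabla p$. At a Lebesgue point $s\in Z$ of $b$, the means $b_Q$ that enter $\theta_n(s)$ tend to $b(s)$. So $\theta_n\to\theta$ q.e. on $Z_1$, and thus $\nabla(\theta_np)\to\nabla z$ q.e. on $Z$. By Mazur's lemma, convex combinations of tails of the sequence converge to $w$ in $Y$. Along a subsequence their gradients converge q.e., which proves (iii). □

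Let $\mathcal N(s)=\log(1/|s|)$ for $d=2$ and $\mathcal N(s)=1/|s|$ for $d=3$. We call a finite measure $m\ge0$ *admissible* if it has compact support in $Z_1$, the means $(\nabla p)_{B(s,r)}$ converge uniformly on this support, and
$$k_m(r):=\sup_{s\in\mathbb R^d}\int_{B(s,r)}\mathcal N(s-s')\,dm(s')\to0\qquad(r\to0). \tag{4.2}$$
On the support of an admissible measure, $\nabla p$ is continuous and nonzero. The admissible measures form a convex cone.

Every Borel subset of $Z_1$ of positive capacity carries a nonzero admissible measure. Indeed, take a measure of finite energy on it. By Egorov's theorem, restrict it to a compact set on which both limits are uniform. The bound (4.2) extends to all $s$ by passing to the nearest point of that compact set.

For $M_+,M_->0$, let $\mathscr E(M_+,M_-)$ be the set of *elementary multipliers*
$$\sum_{s\in E}c_s\delta_s+\zeta+\eta_m,\qquad\langle\eta_m,z\rangle=\int\nabla p\cdot\nabla z\,dm, \tag{4.3}$$
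where

- $E\subset Z\cup P$ is finite, and $c_s\le0$ for $s\in P$;
- $\zeta\in Y^*$ is supported in a compact subset of $Z_0$;
- $m=m_+-m_-$, with $m_\pm$ admissible and $\int|\nabla p|^2dm_\pm\le M_\pm$.

This is a convex subset of $Y^*$.

**Lemma 4.2.** *Let $\eta\in Y^*$ satisfy (M2) and (M3), and let $T=p\eta$ be a finite measure. If $M_\pm>T^\pm(Z)$, then $\eta$ lies in the norm closure of $\mathscr E(M_+,M_-)$.*

*Proof.* Otherwise there is $z\in Y$ with
$$\langle\eta,z\rangle>\Lambda:=\sup\{\langle\tilde\eta,z\rangle;\ \tilde\eta\in\mathscr E(M_+,M_-)\}.$$
Since $\Lambda$ is finite, the atoms in (4.3) show that $z=0$ on $Z$ and $z\ge0$ on $P$. Taking for $\zeta$ the first derivatives of measures of finite energy, we get $\nabla z=0$ q.e. on $Z_0$. By Lemma 2.2, $\nabla z=\theta\nabla p$ q.e. on $Z$, where we set $\theta=0$ off $Z_1$.

Let $\beta$ and $\alpha$ be the least constants in $[0,\infty]$ with $\theta\le\beta$ and $\theta\ge-\alpha$ q.e. on $Z$. Placing $m_+$ where $\theta$ is close to $\beta$ and $m_-$ where it is close to $-\alpha$, we obtain
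$$\Lambda\ge M_+\beta+M_-\alpha. \tag{4.4}$$
In particular $\alpha,\beta<\infty$, and Lemma 4.1 applies. The measure $T$ is carried by $Z\cup P$. By dominated convergence on $P$,
$$\langle\eta,w\rangle=\lim\int\theta_n\,dT\le\int_P\theta_\infty\,dT+\beta T^+(Z)+\alpha T^-(Z). \tag{4.5}$$

The function $z-w$ vanishes on $Z$, and its gradient vanishes q.e. on $Z$. Theorem 2.1 provides $\chi_k\in C_c^\infty(\mathbb R^d\setminus Z)$ with $0\le\chi_k\le1$, $\chi_k\to1$ pointwise off $Z$, and $\chi_k(z-w)\to z-w$ in $Y$. The set $\operatorname{supp}\eta\cap\operatorname{supp}\chi_k$ is a compact subset of $P$. Near it, $\eta$ is a nonpositive measure carried by $P$. Hence $\langle\eta,\chi_kz\rangle\le0$. Further, $\langle\eta,\chi_kw\rangle=\int\chi_k\theta_\infty\,dT$. It follows that
$$\langle\eta,z-w\rangle\le-\int_P\theta_\infty\,dT .$$
Adding (4.5) and using (4.4), we obtain $\langle\eta,z\rangle\le\Lambda$, a contradiction. □

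## 5 Exact formulas

The Fréchet normals needed for the converse inclusions will come from finite contact sets.

**Lemma 5.1.** *Let $(y,\lambda)\in G$, and let $I(y)$ be the disjoint union of finite sets $E^0=\operatorname{supp}\lambda$ and $E^+$. Let $p\in Y$ and $\eta=\sum_{s\in I(y)}c_s\delta_s$. If $p=0$ on $E^0$, and $p(s)\ge0\ge c_s$ for $s\in E^+$, then (2.2) holds.*

*Proof.* Let $(y_n,\lambda_n)\to(y,\lambda)$ in $G$, and let $t_n>0$ be the distance between the two pairs. Along a subsequence,
$$z_n=(y_n-y)/t_n\rightharpoonup z,\qquad\nu_n=(\lambda_n-\lambda)/t_n\rightharpoonup\nu .$$
It suffices to prove $\langle\eta,z\rangle\le\langle\nu,p\rangle$.

Clearly $z\ge0$ on $I(y)$. From
$$t_n\int z_n\,d\lambda=\int u_n\,d\lambda\le\int u_n\,d\lambda+\int u\,d\lambda_n=-t_n^2\langle\nu_n,z_n\rangle$$
we get $z=0$ on $E^0$. Thus $\langle\eta,z\rangle\le0$.

The distribution $\nu$ is supported in the finite set $I(y)$ and is nonnegative near $E^+$. For $d\ge2$, an element of $Y^*$ with finite support is a combination of Dirac measures. Thus $\langle\nu,p\rangle\ge0$. □

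**Theorem 5.2.** *Under the assumptions of Section 2, let $f,q\in Y^*$, $p\in Y$ and $\eta=\mathscr A^*p-q$.*

(i) *$p\in D_N^*S(f)(q)$ if and only if (M1)–(M3) hold and $p\eta$ is a finite measure.*

(ii) *$p\in D_M^*S(f)(q)$ if and only if (M1)–(M3) hold and $p\eta\le0$.*

*Proof.* Necessity follows from Lemma 3.2 and Proposition 3.3.

Conversely, assume (M1)–(M3), and let $T=p\eta$ be a finite measure. This includes the case $p\eta\le0$, because $\eta$ has compact support. We shall construct $f_\varepsilon\to f$, $p_\varepsilon\rightharpoonup p$ and $q_\varepsilon\rightharpoonup q$ with
$$p_\varepsilon\in\widehat D^*S(f_\varepsilon)(q_\varepsilon),\qquad\limsup_{\varepsilon\to0}\|q_\varepsilon-q\|^2\le4T^+(Z). \tag{5.1}$$
This proves both statements.

Fix $\varepsilon\in(0,1)$ and put $M_\pm=T^\pm(Z)+\varepsilon$. By Lemma 4.2 there is an elementary multiplier (4.3) within $\varepsilon$ of $\eta$.

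*Step 1. The state and the contact force.* Since $u\ge0$, Lemma 2.2 gives $\nabla u=0$ q.e. on $I$. By Theorem 2.1 there is $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$, $\chi=1$ on an open set $O\supset I$, and $\|\chi u\|<\varepsilon$.

The unit ball of $Y$ is equicontinuous. So there is a nonnegative measure $\tilde\lambda$ with finite support in $\operatorname{supp}\lambda$ and $\|\tilde\lambda-\lambda\|<\varepsilon$. By (M1), $\operatorname{supp}\tilde\lambda\subset Z$. We add these points to $E$, with zero coefficients.

Let $E^0\supset\operatorname{supp}\tilde\lambda$ and $E^+$ be any disjoint finite subsets of $O$. Choose $\vartheta\in C_c^\infty(\Omega)$, $\vartheta\ge0$, whose zeros in $\operatorname{supp}\chi$ are exactly $E^0\cup E^+$. For small $\tau>0$, the pair
$$y_\varepsilon=y-\chi u+\tau\vartheta,\qquad\lambda_\varepsilon=\tilde\lambda+\tau\sum_{s\in E^0}\delta_s \tag{5.2}$$
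belongs to $G$, and each component is within $2\varepsilon$ of that of $(y,\lambda)$. Moreover $I(y_\varepsilon)=E^0\cup E^+$ and $\operatorname{supp}\lambda_\varepsilon=E^0$. It remains to choose these sets and a pair $(p_\varepsilon,\eta_\varepsilon)$ as in Lemma 5.1.

*Step 2. The term $\zeta$.* The compact sets $K_0=\operatorname{supp}\zeta\subset Z_0$ and $K_1=\operatorname{supp}m_+\cup\operatorname{supp}m_-\subset Z_1$ are disjoint. By Theorem 2.1 there is a smooth $\chi'$ with $0\le\chi'\le1$, equal to $1$ near $K_0$ and supported in $O\setminus(K_1\cup(E\cap P))$, such that $\|\chi'p\|<\varepsilon$.

Mollifying $\zeta$ and then discretizing, we find a finite combination $\zeta'$ of Dirac measures in $\{\chi'=1\}$ with $\|\zeta'-\zeta\|<\varepsilon$.

*Step 3. A corrector.* Let $\Phi$ be the fundamental solution of $\Delta^2$, i.e., $|s|^2\log|s|/(8\pi)$ for $d=2$ and $-|s|/(8\pi)$ for $d=3$. Fix a radial $\chi_0\in C_c^\infty(B(0,1))$ equal to $1$ on $B(0,1/2)$. For a unit vector $e$ and $0<h<1/4$ put
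$$v_{h,e}(s)=\chi_0(s)\,\frac{\Phi(s-he)-\Phi(s+he)}{2h}\in H_0^2(B(0,1)).$$
Then
$$\Delta^2v_{h,e}=\frac{\delta_{he}-\delta_{-he}}{2h}-\rho_{h,e},$$
where $\rho_{h,e}$ is supported in $\{1/2\le|s|\le1\}$. On this annulus, $\rho_{h,e}$ and $v_{h,e}$ are bounded uniformly in $h$ and $e$. Testing with affine functions gives
$$\int\rho_{h,e}=0,\qquad\int s\,\rho_{h,e}(s)\,ds=e. \tag{5.3}$$
Put $L(h)=\log(1/(2h))/(4\pi)$ for $d=2$ and $L(h)=1/(8\pi h)$ for $d=3$. Direct evaluation, and testing the equation with $v_{h,e}$, give
$$v_{h,e}(0)=0,\qquad v_{h,e}(\pm he)=\pm hL(h),\qquad\|\Delta v_{h,e}\|_{L^2}^2=L(h)+O(1). \tag{5.4}$$

*Step 4. Replacing $\eta_m$ by pairs of point supports.* In this step $r\to0$ with $\varepsilon$ fixed. Let $\{s_j\}$ be a maximal $2r$-separated subset of $K_1$ containing $E\cap K_1$. Split $K_1$ into Borel sets $V_j\subset B(s_j,2r)$, and put
$$B_j=B(s_j,r),\qquad m_j=m(V_j),\qquad a_j=(\nabla p)_{B_j},\qquad e_j=a_j/|a_j| .$$
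For small $r$ the balls $B_j$ are disjoint, lie in $O$, and miss $\operatorname{supp}\chi'$ and $E\setminus K_1$. Their total volume tends to zero, since $K_1$ is compact and Lebesgue null. Admissibility gives
$$\max_j\sup_{V_j}|a_j-\nabla p|\to0,\qquad\max_jr^{2-d}|m_j|\to0. \tag{5.5}$$

We first make $p$ affine near each $s_j$. Put
$$p^r=(1-\chi')p+\sum_j\chi_0\Big(\frac{s-s_j}r\Big)\big(a_j\cdot(s-s_j)-p\big).$$
Since $p(s_j)=0$, (2.3) and the Poincaré inequality bound the squared norm of the sum by $C\int_{\bigcup B_j}|D^2p|^2$. This tends to zero.

For each $j$ with $m_j\ne0$, define $h_j$ by $L(h_j)=r^{d-2}/|m_j|$. By (5.5), $h_j\to0$ uniformly. Put
$$s_j^\pm=s_j\pm rh_je_j,\qquad d_j=\frac{\delta_{s_j^+}-\delta_{s_j^-}}{2rh_j},\qquad\rho_j(s)=r^{-1-d}\rho_{h_j,e_j}\Big(\frac{s-s_j}r\Big),$$
$$w_j(s)=-|m_j||a_j|\,r^{3-d}\,v_{h_j,e_j}\Big(\frac{s-s_j}r\Big).$$
Indices with $m_j=0$ are omitted from sums involving these objects. By (5.4), $p^r+w_j$ vanishes at $s_j$ and at $s_j^\pm$. Also, uniformly in $j$,
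$$\Delta^2w_j=-|m_j||a_j|(d_j-\rho_j),\qquad\|w_j\|^2=|m_j||a_j|^2(1+o(1)). \tag{5.6}$$
Let $W^\pm$ be the sum of the $w_j$ with $\pm m_j>0$. Their supports are disjoint, so (5.5) and (5.6) yield
$$\limsup_{r\to0}\|W^\pm\|^2\le\int|\nabla p|^2dm_\pm\le M_\pm. \tag{5.7}$$

We claim that
$$\sum_jm_j|a_j|\rho_j\to\eta_m\quad\text{in the norm of }Y^*. \tag{5.8}$$
Let $\|z\|\le1$ and $\bar m=m_++m_-$. By (5.3) and the Poincaré inequality,
$$|\langle\rho_j,z\rangle-e_j\cdot(\nabla z)_{B_j}|\le Cr^{1-d/2}\|D^2z\|_{L^2(B_j)}.$$
After multiplication by $|m_j||a_j|$, these errors sum to at most $C(\sum_jr^{2-d}m_j^2)^{1/2}$. This tends to zero by (5.5).

Next, the Green function of $B(s_j,4r)$ is at most $\mathcal N$. So the restriction of $\bar m$ to $V_j$ has squared $H^{-1}(B(s_j,4r))$-norm at most $k_{\bar m}(4r)\bar m(V_j)$. We test it with $|\nabla z-(\nabla z)_{B_j}|$ times a cut-off function, and obtain
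$$\int_{V_j}|\nabla z-(\nabla z)_{B_j}|\,d\bar m\le C\big(k_{\bar m}(4r)\,\bar m(V_j)\big)^{1/2}\|D^2z\|_{L^2(B(s_j,4r))}.$$
These balls have bounded overlap. Hence the sum over $j$ is at most $Ck_{\bar m}(4r)^{1/2}$, which tends to zero.

Finally, $\int|\nabla z|\,d\bar m\le C$, and (5.5) allows us to replace $a_j$ by $\nabla p$ on $V_j$. This proves (5.8).

*Step 5. Conclusion.* Define
$$p_\varepsilon=p^r+W^++W^-,\qquad\eta_\varepsilon=\sum_{s\in E}c_s\delta_s+\zeta'+\sum_jm_j|a_j|d_j .$$
Let $E^+=E\cap P$. Let $E^0$ consist of $E\cap Z$, the atoms of $\zeta'$ and the points $s_j^\pm$. Then $p_\varepsilon=0$ on $E^0$ and $p_\varepsilon=p>0$ on $E^+$. So Lemma 5.1 applies at the pair (5.2). With
$$f_\varepsilon=\mathscr Ay_\varepsilon-\lambda_\varepsilon,\qquad q_\varepsilon=\mathscr A^*p_\varepsilon-\eta_\varepsilon,$$
we have $p_\varepsilon\in\widehat D^*S(f_\varepsilon)(q_\varepsilon)$ and $f_\varepsilon\to f$.

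Choose $r=r(\varepsilon)$ small. By (5.6)–(5.8) we can arrange that $\|W^\pm\|^2\le M_\pm+\varepsilon$, that the supports of $W^\pm$ have volume less than $\varepsilon$, and that, up to remainders of norm $O(\varepsilon)$,
$$p_\varepsilon-p=W^++W^-,\qquad\eta_\varepsilon-\eta=\Delta^2(W^--W^+).$$
Thus $W^\pm\rightharpoonup0$ and $p_\varepsilon\rightharpoonup p$ as $\varepsilon\to0$. Since $\mathscr K^*$ is compact,
$$q_\varepsilon-q=2\Delta^2W^++o(1)\quad\text{in }Y^*.$$
This proves (5.1). □

Since $T^+$ is carried by $Z$, the construction also shows that the bound (3.1) is attained.

**Corollary 5.3.** *Let $\varphi$ be continuously differentiable on $Y^*\times Y$, and let $J(f)=\varphi(f,S(f))$. Then $\partial J(f)$ consists exactly of the elements $\nabla_f\varphi+p$ for which $p$ and $\eta=\mathscr A^*p-\nabla_y\varphi$ satisfy (M1)–(M3) and $p\eta\le0$.*

*Proof.* By [12, Theorems 1.90 and 1.110], $\partial J(f)=\nabla_f\varphi+D^*_MS(f)(\nabla_y\varphi)$. □

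## 6 Constrained case

We return to (2.1) and use the qualification condition of [13, Proposition 4.5]. The multifunction
$$\widetilde M(e)=\{x\in\omega;\ S(Bx+a)-e\in\Xi\}$$
is *calm* at $(0,\widehat x)$ if $\operatorname{dist}(x,\widetilde M(0))\le C\|e\|$ for all small $e$ and all $x\in\widetilde M(e)$ near $\widehat x$. This is automatic when $\Xi=Y$. We shall also refer to two further hypotheses.

- **(K)** Every bounded sequence $\sigma_n\in\widehat N_\Xi(y_n)$ with $y_n\to\widehat y$ has a subsequence converging in norm.
- **(R)** $\psi\in H^3(\Omega)$, $a\in H^{-1}(\Omega)$, and $B$ and $\mathscr K$ are bounded operators into $H^{-1}(\Omega)$.

Hypothesis (K) holds for $\Xi=Y$. It also holds for $\Xi=\{y\le\tilde\psi\}$ with $\tilde\psi\in C(\overline\Omega)$ positive on $\partial\Omega$. In that case the normals are nonnegative measures supported in a fixed compact subset of $\Omega$, and their masses are controlled by their norms.

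**Theorem 6.1.** *Let $(\widehat x,\widehat y)$ be a local solution of (2.1), and let $\widetilde M$ be calm at $(0,\widehat x)$. Let $u$, $I$, $\lambda$ correspond to $\widehat y$. Then there exist $p\in Y$, $\eta\in Y^*$ and $\sigma\in N_\Xi(\widehat y)$ such that*
$$\begin{aligned}0&\in\nabla_x\varphi(\widehat x,\widehat y)+B^*p+N_\omega(\widehat x),\\0&=\nabla_y\varphi(\widehat x,\widehat y)+\sigma-\mathscr A^*p+\eta,\end{aligned}\tag{6.1}$$
*conditions (M1)–(M3) hold, and $p\eta$ is a finite measure.*

*Under (K), the multipliers can be chosen with $p\eta\le0$.*

*Under (K) and (R), one has $u\in H^3_{\rm loc}(\Omega)$ and $\lambda\in H^{-1}(\Omega)$, and the multipliers can be chosen to satisfy, in addition, the transmission condition*
$$\langle\eta,\xi\cdot\nabla u\rangle+\langle\lambda,\xi\cdot\nabla p\rangle=0\qquad\text{for all }\xi\in C_c^\infty(\Omega;\mathbb R^d). \tag{6.2}$$

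*Proof.* Let $H=H^{-1}(\Omega)$ if (R) holds, and $H=Y^*$ otherwise. Let $x\in\omega$, $f\in H$, $y=S(f)$ and $y'\in\Xi$. Then $x\in\widetilde M(e)$ for some $e$ with
$$\|e\|\le C\|f-Bx-a\|_H+\|y-y'\|.$$
By calmness and Lipschitz continuity, for large $c$ the point $(\widehat x,B\widehat x+a,\widehat y,\widehat y)$ locally minimizes
$$\varphi(x,y)+c\|f-Bx-a\|_H+c\|y-y'\|$$
over the product set $\omega\times\operatorname{Gr}(S|_H)\times\Xi$.

We apply the fuzzy sum rule for a Lipschitz function and an indicator function [12, Theorem 2.33]. It provides $x_n\to\widehat x$, $f_n\to B\widehat x+a$ in $H$, $y_n'\to\widehat y$, and bounded sequences
$$\gamma_n\in\widehat N_\omega(x_n),\qquad\sigma_n\in\widehat N_\Xi(y_n'),\qquad p_n\in\widehat D^*(S|_H)(f_n)(q_n)$$
such that, in norm,
$$\nabla_x\varphi(\widehat x,\widehat y)+B^*p_n+\gamma_n\to0,\qquad q_n-\nabla_y\varphi(\widehat x,\widehat y)-\sigma_n\to0.$$
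By Lemma 3.2, $p_n$ is bounded in $Y$. We pass to weakly convergent subsequences and apply Proposition 3.3. This proves the first assertion. Under (K) we may assume $q_n\to q$ in norm, and (3.1) gives $p\eta\le0$.

Now assume (K) and (R). We first prove the regularity by Frehse's difference argument [7]. Consider any load $f\in H^{-1}(\Omega)$. Put $U=\chi u$, where $\chi\in C_c^\infty(\Omega)$ is nonnegative and equals $1$ near $I$. Then
$$(1-\Delta)^2U=\lambda+F,\qquad F\in H^{-1}(\mathbb R^d),$$
and the norm of $F$ is bounded in terms of $\chi$, $\|f\|_{H^{-1}}$ and the data. Since $U\ge0$ and $U=0$ on $I$,
$$\langle\lambda,U(\cdot+h)+U(\cdot-h)-2U\rangle\ge0 .$$
The Fourier transform and the Cauchy–Schwarz inequality give
$$\int(1-\cos h\cdot k)(1+|k|^2)^2|\widehat U|^2dk\le\int\frac{1-\cos h\cdot k}{(1+|k|^2)^2}|\widehat F|^2dk\le C|h|^2\|F\|_{H^{-1}}^2 .$$
Dividing by $|h|^2$ and letting $h\to0$, we get $U\in H^3$ and then $\lambda\in H^{-1}$. The gaps $u_n$ that correspond to $f_n$ are therefore bounded in $H^3_{\rm loc}(\Omega)$.

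Let $\Psi_t=\operatorname{id}+t\xi$. For small $|t|$, the pair formed by $\psi+u_n\circ\Psi_t$ and the image of $\lambda_n$ under $\Psi_t^{-1}$ belongs to $G$. By the regularity just proved, this curve is differentiable in $Y\times Y^*$ at $t=0$. Its derivative is $(\xi\cdot\nabla u_n,\operatorname{div}(\xi\lambda_n))$. Applying (3.2) for $\pm\xi$ gives (6.2) for $(u_n,\lambda_n,p_n,\eta_n)$.

To pass to the limit, put $g_n=f_n-\mathscr Ky_n-\Delta^2\psi$, so that $\lambda_n=\Delta^2u_n-g_n$. The identity then reads
$$\Big[\langle\Delta^2p_n,\xi\cdot\nabla u_n\rangle+\langle\Delta^2u_n,\xi\cdot\nabla p_n\rangle\Big]+\langle\mathscr K^*p_n-q_n,\xi\cdot\nabla u_n\rangle-\langle g_n,\xi\cdot\nabla p_n\rangle=0 .$$
In the bracket the third derivatives cancel, because for smooth functions
$$\int\xi\cdot\nabla(\Delta p\,\Delta u)=-\int\operatorname{div}\xi\;\Delta p\,\Delta u .$$
The bracket is thus a bounded bilinear form on $H^2\times H^2$. It converges, since $u_n\to u$ strongly and $p_n\rightharpoonup p$ in $H^2$. In the other two terms the first factors converge strongly, in $Y^*$ and $H^{-1}$ respectively. The second factors converge weakly in $Y$ and $H_0^1$. This proves (6.2). □

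The following example shows that (M1)–(M3), the two conditions on $p\eta$, and (6.2) give four different systems, already for a circular contact line.

**Example 1.** Let $\Omega=B(0,2)$, $\mathscr A=\Delta^2$ and $\psi=-1$. Let $\Gamma$ be the unit sphere, with outer normal $n$, and let $\varrho=|s|-1$. Choose $u=\varrho^2+|\varrho|^3$ near $\Gamma$, smooth and positive off $\Gamma$, and equal to $1$ near $\partial\Omega$. Then $y=u-1=S(f)$, where $\lambda$ is $12$ times the surface measure on $\Gamma$ and $f=\Delta^2y-\lambda\in L^\infty(\Omega)$.

Take $p\in C_c^\infty(\Omega)$ with $p=\varrho$ near $\Gamma$. For $m\in H^{-1/2}(\Gamma)$ put
$$\langle\eta,z\rangle=\langle m,\partial_nz\rangle,\qquad q=\Delta^2p-\eta .$$
Then $p\eta=m$, and:

- (M1)–(M3) hold for every $m$;
- $p\in D_N^*S(f)(q)$ exactly when $m$ is a finite measure;
- $p\in D_M^*S(f)(q)$ exactly when $m\le0$;
- (6.2) holds exactly when $m=-6$, because $\partial_n(\xi\cdot\nabla u)=2\,\xi\cdot n$ on $\Gamma$.

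Consider (2.1) with $X=\omega=L^2(\Omega)$, $B$ the embedding, $a=0$, $\Xi=Y$ and $\varphi(x,y)=\langle q,y\rangle-\int xp$. The system (6.1) forces the multipliers to be this $p$ and this $\eta$. The point $(f,y)$ thus satisfies (6.1) and (M1)–(M3) for every $m$. Theorem 6.1 shows that it is not a local solution unless $m=-6$.

Finally, let $p\in Y$ be instead the radial function that is biharmonic off $\Gamma$, with $p=0$ and $\partial_np=1$ on $\Gamma$. Then $\Delta^2p$ consists of a single and a double layer on $\Gamma$, both with constant density. Theorem 5.2 gives $0\ne p\in D_N^*S(f)(0)$, although $S$ is Lipschitz.

## 7 Conclusion

The approach proposed in [13] can be carried out for plates without directional differentiability or surjectivity, and it yields exact formulas. The compact embedding into $C(\overline\Omega)$ provides (M1)–(M3), but these conditions alone do not describe the limiting objects. The capacitary effect that [13] met for membranes reappears in the slopes of the adjoint state, where it is recorded by the product $p\eta$.

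For loads in $H^{-2}(\Omega)$, Corollary 5.3 shows that no further condition can be extracted from the limiting subdifferential of the reduced cost. For loads in $H^{-1}(\Omega)$ we have proved that the transmission condition is necessary under (K) and (R). We do not know whether it completes the description of the coderivative in that space. Contact on $\partial\Omega$ has not been considered.
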